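# Conjunctions of Unate DNF Formulas: How Many Conjuncts Does a Learner Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal R^k$ be the class of conjunctions of at most $k$ unate DNF formulas. Feigelson and Hellerstein proved that $\mathcal R^2$ can be properly learned with polynomially many membership and equivalence queries. We show that for larger $k$ their theorem fails even if the learner may use a nearly linear number of conjuncts, and we determine how many it needs. For every fixed $k\ge3$, and with no limit on computation, $\mathcal R^k$ can be learned with polynomially many queries using hypotheses from $\mathcal R^{K(n)}$ if and only if $K(n)=\Omega(n/\log n)$, where $n$ is the number of variables.

This threshold is one end of a tight tradeoff. Suppose $3\le k\le n$ and $k\le K\le c_0kn/\log n$, where $c_0>0$ is an absolute constant. For every sufficiently large constant $d$, learning $n^d$-term DNF formulas of monotone dimension at most $k$ with hypotheses from $\mathcal R^K$ takes $2^{\Theta(kn/K)}$ queries. The lower bound is unconditional, and allows randomization and hypotheses of any size. We prove the same tradeoff for certificates of large monotone dimension. We also show that for functions of unrestricted DNF size, certifying dimension greater than 2 can take exponentially many assignments even when the dimension is exponential.

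## 1 Introduction

### 1.1 Overview

When a class of formulas is hard to learn properly, one can try allowing the learner a somewhat larger class of hypotheses. For a hierarchy of classes this leads to a quantitative question: how far up the hierarchy must the hypotheses go before a given number of queries is enough?

We answer this question for the hierarchy $\mathcal R^1\subseteq\mathcal R^2\subseteq\cdots$, where $\mathcal R^k$ consists of the conjunctions of at most $k$ unate DNF formulas. These formulas represent the functions of *monotone dimension* at most $k$, in the sense of Bshouty [6]. On the first two levels no enlargement is needed. Angluin, Hellerstein, and Karpinski [3] learned $\mathcal R^1$ properly in polynomial time. Feigelson and Hellerstein [7] showed that polynomially many queries suffice to learn $\mathcal R^2$ properly, and asked whether this extends to $k>2$.

Even if it does not, one might expect $\mathcal R^3$ to be learnable with hypotheses from $\mathcal R^4$, or from $\mathcal R^K$ for some constant or slowly growing $K$. We show that the number of conjuncts needed for polynomially many queries jumps from 2 at $k=2$ to $\Theta(n/\log n)$ at $k=3$.

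Let $Q(n,m,k,K)$ be the number of membership and equivalence queries needed to learn $m$-term DNF formulas on $n$ variables with monotone dimension at most $k$, using hypotheses from $\mathcal R^K$. In Section 3 we show that for all $K\ge k$,
$$Q(n,m,k,K)=O\!\left(km^2n^2\,2^{n/\lfloor K/k\rfloor}\right).$$
This algorithm is not computationally efficient. Our main result, in Section 4, is a matching lower bound. There are absolute constants $c_0,d_0>0$ such that for all large $n$,
$$Q(n,m,k,K)\ge 2^{c_0kn/K}$$
whenever $3\le k\le n$, $k\le K\le c_0kn/\log n$, and $m\ge n^{d_0}$. For example, learning polynomial-size formulas in $\mathcal R^3$ takes $2^{\Omega(n)}$ queries with any constant number of conjuncts, and $2^{\Omega(\sqrt n)}$ queries with $\sqrt n$ conjuncts. The special case $K=k$ gives a negative answer to the question in [7].

The lower bound comes from a structural result. For $k=3$ and $K$ in the range above, we construct a polynomial-size DNF formula whose monotone dimension exceeds $K$. Nevertheless, on any set of $2^{\Omega(n/K)}$ assignments it agrees with some polynomial-size formula in $\mathcal R^3$. Section 3 shows that this is optimal for polynomial-size DNF formulas, up to the constant in the exponent. Section 5 shows that much larger gaps occur when DNF size is unrestricted.

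Our constructions are probabilistic, and we have not optimized the constants. Finding the best constant in the exponent of the tradeoff remains open.

### 1.2 Relation to work on certificates and hypothesis size

The closest earlier work is [7], which contains two negative results. First, for fixed $k\ge2$, the class $\mathcal R^k$ is not properly learnable in polynomial time unless P = NP. That result does not bound the number of queries, and concerns only $K=k$. Second, some functions of dimension greater than $k$ need certificates of size $n^{\Omega(\log n)}$ for that property. Those functions have exponential DNF size, and they yield no query lower bound. We know of no published superpolynomial query lower bound for learning $\mathcal R^k$ with membership queries and hypotheses from $\mathcal R^K$.

The connection between certificates and queries is due to Hellerstein, Pillaipakkamnatt, Raghavan, and Wilkins [11] and to Hegedűs [9]. Certificates have given unconditional lower bounds for other classes, including read-thrice DNF formulas (Hellerstein and Raghavan [12]) and renamable Horn formulas (Arias, Feigelson, Khardon, and Servedio [4]). Hellerstein, Kletenik, Sellie, and Servedio [10] proved an essentially tight tradeoff between the number and the size of DNF hypotheses, for learners that have equivalence queries only.

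Our upper bound combines known ideas: the halving algorithm of [9, 11], the argument of Lemma 7 in [7], and the sampling bound of Blumer, Ehrenfeucht, Haussler, and Warmuth [5]. The last step of our lower bound is the adversary argument behind Angluin's approximate fingerprints [2]. The new part is the construction to which that argument is applied. It uses Gallager's codes [8] and a sampling step in the style of Newman [13].

## 2 Preliminaries

### 2.1 Basic Definitions

All functions and assignments are Boolean, and $\log$ is to base 2. An assignment $a$ is *positive* for $f$ if $f(a)=1$, and *negative* otherwise. We write $\bar a$ for the complement of $a$, and $f\subseteq g$ if $f$ implies $g$. The least number of terms in a DNF formula for $f$ is DNF-size$(f)$. A DNF formula is *unate* if no variable occurs in it both with and without negation.

A set of assignments is a *certificate* that $f$ has some property if all functions agreeing with $f$ on the set have the property.

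### 2.2 Monotone Dimension

For assignments $b$ and $q$, let $[b,q]$ be the smallest subcube containing both. The *monotone closure* $\mathcal M_b(f)$ has value 1 at $q$ iff $[b,q]$ contains a positive assignment of $f$. We use two elementary facts from [6]:

* $\mathcal M_b(f\vee g)=\mathcal M_b(f)\vee\mathcal M_b(g)$.
* For a term $T$, the closure $\mathcal M_b(T)$ is the conjunction of the literals of $T$ that $b$ falsifies. Thus $\mathcal M_b(T)(q)=1$ iff every literal of $T$ is satisfied by $b$ or by $q$.

It follows that $\mathcal M_b(f)$ has a unate DNF formula with at most DNF-size$(f)$ terms. Also, $f\subseteq\mathcal M_b(f)$.

Borrowing the language of art gallery problems, we call $b$ a *guard*, and say that $b$ *sees* $q$ in $f$ if $\mathcal M_b(f)(q)=0$. A *monotone basis* for $f$ is a nonempty set $B$ of guards that together see every negative assignment. Equivalently, $f=\bigwedge_{b\in B}\mathcal M_b(f)$. The *monotone dimension* $Mdim(f)$ is the least size of a monotone basis.

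By Lemma 1 of [7], $Mdim(f)\le k$ iff $f$ has a formula in $\mathcal R^k$. The size of such a formula is its total number of terms. If the smallest one has size $s$ and DNF-size$(f)=m$, then $s\le km$ and $m\le s^k$ [7, Lemma 5].

A positive assignment $p$ is *$b$-minimal* if it is the only positive assignment in $[b,p]$. If $[b,q]$ contains positive assignments, then any one of them nearest to $b$ is $b$-minimal. Hence $\mathcal M_b(f)$ has a unate DNF formula with one term for each $b$-minimal assignment.

### 2.3 Query Learning

We use Angluin's model [1]. A membership query returns the value of the target on a chosen assignment. An equivalence query proposes a hypothesis, and returns either "yes" or an assignment on which the hypothesis and the target differ. A learner works *in terms of* $\mathcal R^K$ if all its hypotheses belong to $\mathcal R^K$. We count queries and place no limit on computation.

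Let $\mathcal D(n,m,k)$ be the set of functions $f$ on $n$ variables with DNF-size$(f)\le m$ and $Mdim(f)\le k$. Then $Q(n,m,k,K)$ is the least worst-case number of queries made by a deterministic algorithm that learns $\mathcal D(n,m,k)$ in terms of $\mathcal R^K$.

## 3 More conjuncts permit fewer queries

In this section we show that a function either has a small formula in $\mathcal R^K$ or has a short certificate that it is outside $\mathcal D(n,m,k)$. Fix $n,m\ge1$ and $K\ge k\ge1$, and put
$$r=\lfloor K/k\rfloor,\qquad N=\lceil kn\,2^{n/r}\rceil .$$
Throughout, $f$ is a function on $n$ variables. The first lemma is implicit in the proof of Lemma 7 of [7].

**Lemma 1** *If $f$ has more than $m$ $b$-minimal assignments for some $b$, then $f$ has a certificate of size at most $(m+1)(n+1)$ that DNF-size$(f)>m$.*

**Proof:** Take $m+1$ of the $b$-minimal assignments, together with all their Hamming neighbors. Suppose a DNF formula with at most $m$ terms agrees with $f$ on this set. Two of the chosen minimal assignments, $p$ and $p'$, satisfy the same term $T$. Since $p\notin[b,p']$, there is a variable $x$ with $p(x)\ne p'(x)=b(x)$. This variable does not occur in $T$, so flipping it in $p$ gives an assignment satisfying $T$. That assignment lies in $[b,p]$ and is therefore negative for $f$, a contradiction. ∎

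**Lemma 2** *Suppose that $f$ has at most $m$ $b$-minimal assignments for every $b$, and that $Mdim(f)>K$. Then $f$ has a certificate of size at most $(m+1)N$ that $Mdim(f)>k$.*

**Proof:** Assume there is no such certificate. We first show that any set $Z$ of at most $N$ negative assignments can be seen in $f$ by $k$ guards.

Add to $Z$ the $q$-minimal assignments of $f$ for every $q\in Z$. The resulting set has size at most $(m+1)N$, so some $g$ with $Mdim(g)\le k$ agrees with $f$ on it. Fix a basis for $g$ of size at most $k$. Each $q\in Z$ is seen in $g$ by some member $b$ of this basis. If $[q,b]$ contained a positive assignment of $f$, it would contain a $q$-minimal one, which is also positive for $g$. Hence $b$ sees $q$ in $f$.

Now let $Z$ be any nonempty set of negative assignments, and let $\eta=2^{-n/r}$. We claim that some $k$ guards leave fewer than $\eta|Z|$ members of $Z$ unseen. If not, draw $N$ members of $Z$ independently and uniformly. The probability that some $k$ guards see all of them is at most
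$$2^{kn}(1-\eta)^N\le(2/e)^{kn}<1,$$
which contradicts what we just proved.

Start with all the negative assignments, and apply the claim repeatedly to those still unseen. Since $\eta^r2^n=1$, none remain after at most $r$ rounds. Thus $Mdim(f)\le kr\le K$, a contradiction. ∎

**Theorem 1** *Let $n,m\ge1$ and $K\ge k\ge1$.*

1. *If $f$ is a function on $n$ variables with DNF-size$(f)\le m$ and $Mdim(f)>K$, then $f$ has a certificate of size $O(kmn\,2^{n/\lfloor K/k\rfloor})$ that $Mdim(f)>k$.*
2. *$Q(n,m,k,K)=O(km^2n^2\,2^{n/\lfloor K/k\rfloor})$, and hypotheses of size at most $Km$ suffice.*

**Proof:** In part 1, Lemma 1 shows that $f$ satisfies the hypothesis of Lemma 2.

For part 2, maintain the set $V$ of functions in $\mathcal D(n,m,k)$ consistent with the answers so far. Initially $\log|V|=O(mn)$. In each round let $f$ be the pointwise majority of $V$, breaking ties arbitrarily.

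If $f$ has a formula in $\mathcal R^K$ of size at most $Km$, propose it, and stop if the answer is "yes". A counterexample removes at least half of $V$.

Otherwise, either $f$ has more than $m$ $b$-minimal assignments for some $b$, or the hypotheses of Lemma 2 hold. In both cases there is a set of $O(mN)$ assignments on which no member of $\mathcal D(n,m,k)$ agrees with $f$. Ask membership queries on this set. Some answer differs from $f$, so again at least half of $V$ is removed.

The target always stays in $V$, so there are $O(mn)$ rounds. ∎

## 4 Few conjuncts force many queries

In this section we construct a function $f$ of dimension greater than $K$, together with many functions $g_u$ of dimension at most 3. On any one assignment, almost all the $g_u$ will agree with $f$.

The construction starts from the following observation. Suppose two guards both equal $u$ on a block of variables. The term "the block is all 0" hides $q$ from the first guard iff $q\le\bar u$ on the block. The term "the block is all 1" hides $q$ from the second iff $q\ge\bar u$ on the block. Both happen only when the block of $q$ equals $\bar u$, and a learner that does not know $u$ will rarely find such an assignment.

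The difficulty is that a hypothesis may use $K$ arbitrary guards. We design a term for each of them, so that together these terms hide one assignment from all $K$. The same terms must hide almost nothing from the three guards defining a typical $g_u$. All the terms come from a pool of polynomial size, and additional variables select $K$ terms from the pool.

We need the following consequence of Gallager's analysis of $(3,6)$-regular low-density parity-check codes.

**Lemma 3** [8] *There are constants $\delta>0$ and $L_0$ with the following property. For every multiple $L\ge L_0$ of 6, there is a binary linear code $C\subseteq\{0,1\}^L$ of minimum distance at least $\delta L$, defined by $L/2$ parity checks on six coordinates each. In particular, $|C|\ge2^{L/2}$.*

The checks have even weight, so $u\in C$ implies $\bar u\in C$. Fix such an $L$ and $C$, and an integer $K\ge1$. Put
$$H=108K,\qquad t=\lceil\delta^{-1}\ln(4K^2)\rceil .$$

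**The variables and the three guards.** Let $Y$ be an array of variables with $H$ rows and $L+3$ columns. There are three *control* columns $z_1,z_2,z_3$ and $L$ *data* columns. We write $(\alpha,c)$ for the variable in row $\alpha$ and column $c$. For each $u\in C$ we define three assignments to $Y$, each having all its rows equal:
$$\text{rows of } b_1^u:\ (100,u),\qquad \text{rows of } b_2^u:\ (010,u),\qquad \text{rows of } b_3^u:\ (001,\bar u).$$
No variable has the same value in all three.

Let $E_u$ be the function on $Y$ that is 1 iff the data part of some row equals $\bar u$. Any assignment satisfies $E_u$ for at most $H$ words $u$. An ordered triple $(U_1,U_2,U_3)$ of terms over $Y$ is *safe* if, for every $u\in C$,
$$\mathcal M_{b_1^u}(U_1)\wedge\mathcal M_{b_2^u}(U_2)\wedge\mathcal M_{b_3^u}(U_3)\ \subseteq\ U_1\vee U_2\vee U_3\vee E_u .$$

**Layouts.** A *layout* gives each row a *role* in $\{0,1,\star\}$, and specifies a set $I$ of at most $t$ data columns. The *key variables* are those in rows of role 0 or 1. For an assignment $a$, let $\Delta(a)$ be the set of key variables whose value in $a$ differs from the role of their row. For a set $P$ of key variables, let $\langle P\rangle$ be the term that is satisfied by $a$ iff $\Delta(a)=P$. This term contains a literal for every key variable.

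Let $\alpha$ and $\beta$ be rows of roles 0 and 1 respectively. A *pattern* $w$ is an assignment of bits to some of the columns. Define
$$P(\alpha,\beta,w)=\{(\alpha,c): w(c)=1\}\cup\{(\beta,c): w(c)=0\}.$$
If rows $\alpha$ and $\beta$ of $a$ are the same word, then $P(\alpha,\beta,w)\subseteq\Delta(a)$ iff that word extends $w$.

**The terms of a layout.** Let $\alpha,\beta,\gamma$ range over the rows of roles $0,1,\star$ respectively. A *row-error term* is a term $\langle\{(\alpha,c),(\beta,c)\}\rangle$, where $c$ is any column. The other terms consist of $\langle P(\alpha,\beta,w)\rangle$ and possibly some further literals, as follows.

| Kind | Pattern $w$ | Further literals |
|---|---|---|
| type 1 | $z_2=z_3=0$, and any values on $I$ | all data variables of row $\gamma$ are 0 |
| type 2 | $z_1=z_3=0$, and any values on $I$ | all data variables of row $\gamma$ are 1 |
| type 3 | $z_1=z_2=0$ | none |
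| code-error | two control columns are 0, and the six columns of one check have values of odd parity | none |
| control-error | two control columns are 1 | none |

In each case the nonempty set inside $\langle\cdot\rangle$ is the *key set* of the term. For types 1 and 2, we call $\gamma$ the *data row*. Since $2^t=O(K^{O(1)})$, a layout has $(KL)^{O(1)}$ terms.

**Lemma 4** *Fix a layout and $u\in C$, and let $S_i=\Delta(b_i^u)$ for $i=1,2,3$. Let $T$ be a term of the layout with key set $P$.*

(a) *Every key variable belongs to at least one, and at most two, of $S_1,S_2,S_3$.*

(b) *If $P\subseteq S_i$, then $T$ has type $i$, and every variable of $P$ belongs to two of the three sets. If also $i\in\{1,2\}$, the pattern of $T$ agrees with $u$ on $I$.*

(c) *If $P\cap S_i=\emptyset$ for some $i$, then $T$ is a control-error term, and every variable of $P$ belongs to only one of the three sets.*

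**Proof:** A variable $(\alpha,c)$ in a row of role 0 belongs to $S_i$ iff $b_i^u$ has a 1 in column $c$. A variable $(\beta,c)$ in a row of role 1 belongs to $S_i$ iff $b_i^u$ has a 0 there. This proves (a). It also shows that each $S_i$ contains exactly one of the two variables in the key set of a row-error term. Such a term meets neither the hypothesis of (b) nor that of (c). We may therefore assume $P=P(\alpha,\beta,w)$.

For (b), the common row of $b_i^u$ extends $w$. Its data part is in $C$, and its only control column with value 1 is $z_i$. Hence $T$ has type $i$, and if $i\in\{1,2\}$ then $w$ agrees with $u$ on $I$. A control variable $(\beta,z_j)$ of $P$ belongs to the two sets other than $S_j$. Data variables occur in $P$ only if $i\in\{1,2\}$, and then they belong to both $S_1$ and $S_2$.

For (c), if $T$ is not a control-error term, then $P$ contains two variables $(\beta,z_j)$ and $(\beta,z_{j'})$. Each $S_i$ contains at least one of them. So $T$ is a control-error term, and each of its variables $(\alpha,z_j)\in P$ belongs to $S_j$ alone. ∎

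A list $T_1,\dots,T_K$ of terms of one layout is *compatible* if it satisfies two conditions:

1. The key sets are pairwise disjoint.
2. Whenever a type 1 term and a type 2 term in the list have patterns that agree on $I$, they have the same data row.

**Lemma 5** *Every triple of terms from a compatible list, with repetitions allowed, is safe.*

**Proof:** Let the triple be $(U_1,U_2,U_3)$, with key sets $P_1,P_2,P_3$. Fix $u\in C$, and suppose $\mathcal M_{b_i^u}(U_i)(q)=1$ for $i=1,2,3$. Put $S_i=\Delta(b_i^u)$ and $R=\Delta(q)$. Every literal of $U_i$ is satisfied by $q$ or by $b_i^u$. For the key variables, this says
$$R\cap S_i\ \subseteq\ P_i\ \subseteq\ R\cup S_i\qquad(i=1,2,3).\tag{1}$$

**Claim:** If $U_l$ differs from both other terms of the triple, then $P_l\subseteq S_l$.

Suppose $x\in P_l\setminus S_l$. Then $x\in R$ by (1), and $x\in S_j$ for some $j\ne l$ by Lemma 4(a). So $x\in P_j$ by (1), contradicting the disjointness of the key sets.

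**Case 1:** All three terms are equal.

Each literal of this term is falsified by one of the three guards, and so must be satisfied by $q$. Thus $U_1(q)=1$.

**Case 2:** All three terms are different.

By the claim and Lemma 4(b), $U_1$ has type 1, $U_2$ has type 2, and both patterns agree with $u$ on $I$. The two terms therefore have the same data row $\gamma$. Consider a data column $c$. If $u(c)=1$, then $b_1^u$ falsifies the literal of $U_1$ on $(\gamma,c)$, so $q(\gamma,c)=0$. If $u(c)=0$, then $b_2^u$ falsifies the literal of $U_2$ on $(\gamma,c)$, so $q(\gamma,c)=1$. Thus $E_u(q)=1$.

**Case 3:** $U_i=U_j\ne U_l$, where $\{i,j,l\}=\{1,2,3\}$.

Write $P=P_i=P_j$. From (1),
$$R\cap(S_i\cup S_j)\ \subseteq\ P\ \subseteq\ R\cup(S_i\cap S_j).\tag{2}$$
By the claim and Lemma 4(b), $P_l\subseteq S_i\cup S_j$. A variable in $R\cap S_l$ would lie in $P_l$ by (1), and then in $P$ by (2). This is impossible, so $R\cap S_l=\emptyset$. Lemma 4(a) and the first inclusion in (2) now give $R\subseteq P$.

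Both $R$ and $S_i\cap S_j$ are disjoint from $S_l$, so the second inclusion in (2) gives $P\cap S_l=\emptyset$. By Lemma 4(c), $U_i$ is the control-error term $\langle P\rangle$, and $P$ is disjoint from $S_i\cap S_j$. Hence $P\subseteq R$ by (2). We conclude that $R=P$, and so $U_i(q)=1$. ∎

We next show that compatible lists can defeat arbitrary guards. A layout *traps* a sequence $a_1,\dots,a_K$ of assignments to $Y$ if there are a compatible list $T_1,\dots,T_K$ of its terms and an assignment $q$ such that
$$T_j(q)=0\quad\text{and}\quad\mathcal M_{a_j}(T_j)(q)=1\qquad(j=1,\dots,K).$$

**Lemma 6** *Choose the roles of the rows independently and uniformly. Independently of the roles, form $I$ from $t$ independent, uniformly chosen data columns. Any fixed sequence $a_1,\dots,a_K$ is trapped by this layout with probability at least $1/2$.*

**Proof:** We reveal the roles gradually. A row is *fresh* until its role has been revealed. All choices below are made by a fixed rule that depends only on the sequence and on the roles already revealed. For $j=1,\dots,K$ in turn, do the following.

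*Step 1.* While $a_j$ has two unequal fresh rows, choose fresh rows $\alpha,\beta$ and a column $c$ with $a_j(\alpha,c)=1$ and $a_j(\beta,c)=0$. Reveal the roles of $\alpha$ and $\beta$. If they are 0 and 1 respectively, let $T_j=\langle\{(\alpha,c),(\beta,c)\}\rangle$ and go on to the next $j$.

*Step 2.* If Step 1 ends without defining $T_j$, all fresh rows of $a_j$ are the same word $v_j$. Reveal fresh rows one at a time until a row $\alpha_j$ of role 0 is found. Continue until a row $\beta_j$ of role 1 is found, and then until a row $\gamma_j$ of role $\star$ is found. If the fresh rows run out first, the procedure fails.

Conditioned on the past, each trial in Step 1 succeeds with probability $1/9$, and each trial in Step 2 with probability $1/3$. The expected number of rows revealed is therefore at most $K(2\cdot9+3\cdot3)=27K$. Failure requires revealing all $108K$ rows, so by Markov's inequality it has probability at most $1/4$. Assume it does not occur.

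For each $j$ that reached Step 2, we choose $T_j$ with key set $P(\alpha_j,\beta_j,w)$, where $w$ is a restriction of $v_j$.

* If $v_j$ has two control bits equal to 1, choose a control-error term.
* Otherwise, fix two control columns in which $v_j$ is 0. If the data part of $v_j$ is not in $C$, choose a code-error term using these columns and a violated check.
* Otherwise, let $u_j\in C$ be the data part of $v_j$, and let $z_i$ be the remaining control column. Choose a term of type $i$.

It remains to choose the data rows. Let $J$ be the set of indices given type 1 or 2. For $j\in J$, the data row of $T_j$ is $\gamma_{j^*}$, where $j^*$ is the largest index in $J$ with $u_{j^*}=u_j$. Thus two indices in $J$ have the same data row iff they have the same word. The row $\gamma_{j^*}$ was fresh when $j$ entered Step 2, so the data part of $a_j$ in that row is $u_j$.

The key sets are pairwise disjoint, because that of $T_j$ lies in rows revealed while processing $j$. The words $u_j$ do not depend on $I$. By the distance of $C$, the probability that two different words among them agree on $I$ is at most $K^2(1-\delta)^t\le1/4$. So with probability at least $1/2$, the procedure produces a compatible list.

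Define $q$ by giving each key variable the role of its row, placing $\bar u_j$ in the data part of the data row of $T_j$ for each $j\in J$, and setting all other variables to 0. Then $\Delta(q)=\emptyset$. The key sets are nonempty, so $T_j(q)=0$ for all $j$.

Finally, consider a literal of $T_j$. If its variable is in the key set, $a_j$ satisfies it by construction. If its variable is any other key variable, $q$ satisfies it. Otherwise it is a data variable in the data row, where $a_j$ and $q$ are complementary, so one of them satisfies it. Hence $\mathcal M_{a_j}(T_j)(q)=1$. ∎

**Lemma 7** *There is a set $\mathcal T$ of $(KL)^{O(1)}$ terms over $Y$ with the following property. For all assignments $a_1,\dots,a_K$, there are $T_1,\dots,T_K\in\mathcal T$ and an assignment $q$ such that every triple from $T_1,\dots,T_K$ is safe, and $T_j(q)=0$ and $\mathcal M_{a_j}(T_j)(q)=1$ for all $j$.*

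**Proof:** Choose $K|Y|+1$ independent random layouts. There are $2^{K|Y|}$ sequences $a_1,\dots,a_K$. By Lemma 6, the expected number of sequences trapped by none of the layouts is at most $1/2$. Fix a choice for which every sequence is trapped, and let $\mathcal T$ consist of all terms of these layouts. Safety follows from Lemma 5. ∎

We can now assemble the functions. All implied constants in the next lemma are absolute.

**Lemma 8** *For every $K\ge1$ and every $L$ and $C$ as in Lemma 3, there are functions $f$ and $g_u$ $(u\in C)$ on a common set of $O(K(L+\log K))$ variables such that:*

1. *$f$ and all the $g_u$ have DNF size $(KL)^{O(1)}$;*
2. *$Mdim(f)>K$, and $Mdim(g_u)\le3$ for all $u$;*
3. *on each assignment, $g_u$ differs from $f$ for at most $108K$ words $u$.*

**Proof:** Let $\mu=\lceil\log|\mathcal T|\rceil$, and give each $T\in\mathcal T$ its own $\mu$-element subset of $\{1,\dots,2\mu\}$. Add to $Y$ a further $K$ blocks of $2\mu$ *selector* variables each. Let $\sigma_{j,T}$ be the conjunction of the variables of block $j$ indexed by the subset for $T$. The total number of variables is $108K(L+3)+2K\mu=O(K(L+\log K))$. Define
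$$f=\bigvee_{j,\,T}\sigma_{j,T}\,T\ \ \vee\bigvee_{\substack{j_1,j_2,j_3\\ (U_1,U_2,U_3)\text{ not safe}}}\sigma_{j_1,U_1}\,\sigma_{j_2,U_2}\,\sigma_{j_3,U_3},$$
where the indices range over $\{1,\dots,K\}$ and the terms over $\mathcal T$. Call the second disjunction $D$. Extend each $b_i^u$ by setting all selector variables to 0, and define
$$g_u=\mathcal M_{b_1^u}(f)\wedge\mathcal M_{b_2^u}(f)\wedge\mathcal M_{b_3^u}(f).$$
Then $Mdim(g_u)\le3$ and DNF-size$(g_u)\le$ DNF-size$(f)^3$. Part 1 follows.

To see that $Mdim(f)>K$, take any $K$ guards, and let $a_1,\dots,a_K$ be their restrictions to $Y$. Obtain $T_1,\dots,T_K$ and $q$ from Lemma 7. Let $s$ be the selector assignment that, in each block $j$, sets exactly the variables of $\sigma_{j,T_j}$ to 1. Then $\sigma_{j,T}(s)=1$ iff $T=T_j$. All selected triples are safe and $q$ satisfies no selected term, so $f(s,q)=0$. On the other hand, every literal of $\sigma_{j,T_j}T_j$ is satisfied by $(s,q)$ or by the $j$th guard. Thus no guard sees $(s,q)$, and part 2 is proved.

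For part 3, suppose $g_u$ and $f$ differ on $(s,q)$. Since $f\subseteq g_u$, we have $g_u(s,q)=1$ and $f(s,q)=0$. Each $b_i^u$ falsifies every selector literal of $f$, so
$$\mathcal M_{b_i^u}(f)=\bigvee_{j,\,T}\sigma_{j,T}\,\mathcal M_{b_i^u}(T)\ \vee\ D .$$
Now $D(s)=0$. Hence for each $i=1,2,3$ there are $j_i$ and $U_i$ with $\sigma_{j_i,U_i}(s)=1$ and $\mathcal M_{b_i^u}(U_i)(q)=1$. The triple $(U_1,U_2,U_3)$ is safe, again because $D(s)=0$. None of the $U_i$ is satisfied by $q$, because $f(s,q)=0$. Therefore $E_u(q)=1$, which holds for at most $H=108K$ words $u$. ∎

The main theorem follows by taking separated copies of this construction.

**Theorem 2** *There are absolute constants $c_0,d_0,n_0>0$ such that the following hold whenever $n\ge n_0$, $3\le k\le n$, and $k\le K\le c_0kn/\log n$.*

1. *There is a function $F$ on $n$ variables with DNF-size$(F)\le n^{d_0}$ and $Mdim(F)>K$ that agrees with some member of $\mathcal D(n,n^{d_0},k)$ on any given set of at most $2^{c_0kn/K}$ assignments. In particular, no such set certifies that $Mdim(F)>k$.*
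2. *Every algorithm that learns $\mathcal D(n,n^{d_0},k)$ in terms of $\mathcal R^K$ makes at least $2^{c_0kn/K}$ queries in the worst case. This holds for hypotheses of any size, and for randomized algorithms with success probability at least $1/2$.*

**Proof:** Let $p=\lfloor k/3\rfloor$ and $K'=\lfloor K/p\rfloor$. Since $p\ge k/5$, we have $K'\le5K/k$. We apply Lemma 8 with $K'$ in place of $K$. Let $\kappa\ge1$ be an absolute constant such that the lemma uses at most $\kappa K'(L+\log K')$ variables.

Set $c_0=1/(240\kappa)$, so that $n/(4\kappa K')\ge12\log n$. Let $L$ be the largest multiple of 6 not exceeding $n/(4\kappa K')$. For large $n$, we have $L\ge L_0$, $108K'\le n$, and
$$L\ \ge\ \frac{n}{8\kappa K'}\ \ge\ \max\left\{6\log n,\ \frac{6c_0kn}{K}\right\}.\tag{3}$$
The functions $f$ and $g_u$ use at most $2\kappa K'L\le n/2$ variables, and have DNF size $n^{O(1)}$. By (3),
$$\frac{|C|}{108K'}\ \ge\ \frac{2^{L/2}}{n}\ \ge\ 2^{L/3}\ \ge\ 2^{2c_0kn/K}.\tag{4}$$

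Add $\lceil\log p\rceil+1$ *address* variables, and let $W$ be a set of $p$ addresses of even weight. Define $F$ to equal $f$ when the address is in $W$, and to equal 1 otherwise. Define $G_u$ from $g_u$ in the same way. This adds at most $4p$ terms. Pad with irrelevant variables to reach $n$ variables. For a suitable absolute constant $d_0$, all these functions have DNF size at most $n^{d_0}$.

Every neighbor of an address in $W$ has odd weight. A guard can therefore see only assignments that have its own address. Consequently
$$Mdim(F)\ge p(K'+1)>K,\qquad Mdim(G_u)\le3p\le k .$$
On each assignment, $G_u$ differs from $F$ for at most $108K'$ words $u$. Part 1 now follows from (4).

For part 2, fix for each $h\in\mathcal R^K$ an assignment $e(h)$ on which $h$ differs from $F$. When the target is $G_u$, the equivalence oracle returns $e(h)$ if this is a valid counterexample, and otherwise gives any valid answer.

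Consider a deterministic learner that makes at most $\tau$ queries. Simulate it for at most $\tau$ queries, answering membership queries according to $F$ and answering each hypothesis $h$ with $e(h)$. At most $\tau$ assignments occur in these answers. For all but at most $108K'\tau$ words $u$, the function $G_u$ agrees with $F$ on all of them, and the run on target $G_u$ is identical to the simulation.

The output of the simulation, if there is one, equals $G_u$ for at most $108K'$ words $u$. Indeed, if it equals some $G_u$ then it differs from $F$ on some assignment, and so does every $G_u$ equal to it. The learner therefore succeeds for at most $108K'(\tau+1)$ words $u$.

For a randomized learner, this bound holds for each setting of the random bits. Averaging over $u$, success probability $1/2$ requires $108K'(\tau+1)\ge|C|/2$. By (4),
$$\tau\ \ge\ \tfrac12\,2^{2c_0kn/K}-1\ \ge\ 2^{c_0kn/K},$$
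where the last step uses $2^{c_0kn/K}\ge n$. ∎

**Corollary 1**

1. *For every constant $d\ge d_0$, and all $n,k,K$ as in Theorem 2, $Q(n,n^d,k,K)=2^{\Theta(kn/K)}$.*
2. *Fix $k\ge3$, and let $K(n)\ge k$. With unlimited computation, $\mathcal R^k$ can be learned in terms of $\mathcal R^{K(n)}$ with a number of queries polynomial in $n$ and the target size if and only if $K(n)=\Omega(n/\log n)$. In that case, hypotheses of polynomial size suffice.*

**Proof:** Part 1 follows from Theorems 1 and 2, because $\lfloor K/k\rfloor\ge K/(2k)$ and $\log n=O(kn/K)$.

For part 2, recall that for fixed $k$, size in $\mathcal R^k$ and DNF size are polynomially related. Suppose $K(n)=\Omega(n/\log n)$. Run the algorithm of Theorem 1 with $\min\{K(n),kn\}$ conjuncts for $m=1,2,4,\dots$, cutting off each run at its query bound or when $V$ becomes empty, until an equivalence query is answered "yes". The number and size of the queries are polynomial.

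Otherwise, $K(n)=o(n/\log n)$ along an infinite sequence of values of $n$. Along that sequence, Theorem 2 forces $n^{\omega(1)}$ queries on targets of size at most $kn^{d_0}$. ∎

## 5 Certificates for functions of unrestricted DNF size

By Theorem 1, a polynomial-size DNF formula of dimension $\Omega(n/\log n)$ has a polynomial-size certificate that its dimension exceeds any given constant. In this section we show that the restriction on size cannot be dropped. We follow the coding approach of [7, Section 5], with a random linear code in place of a BCH code, and add an exponential lower bound on the dimension.

**Lemma 9** [7, Lemma 18] *Suppose any two positive assignments of $f$ are at Hamming distance at least $i$. If a certificate that $Mdim(f)>2$ contains exactly $\nu$ positive assignments, then $\nu(\nu-1)\ge2^i$.*

**Theorem 3** *For all sufficiently large $n$, there is a function $f$ on $n$ variables such that $Mdim(f)\ge2^{n/7}$, and every certificate that $Mdim(f)>2$ has size at least $2^{n/200}$.*

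**Proof:** Let $s=\lceil n/10\rceil$, and choose a uniformly random $s\times n$ matrix $A$ over GF[2]. We require two properties.

1. For every nonzero row vector $y$, the weight of $yA$ exceeds $n/4$.
2. Every nonzero $x$ with $Ax=0$ has weight exceeding $n/100$.

By the entropy bound, there are at most $2^{0.82n}$ vectors of weight at most $n/4$, and at most $2^{0.09n}$ of weight at most $n/100$. The two properties therefore fail with probability at most $2^{s-0.18n}$ and $2^{0.09n-s}$ respectively. For large $n$ we can fix $A$ having both. Let $f(x)=1$ iff $Ax=0$.

Suppose $b$ sees $q$, and let $X$ be the set of coordinates on which they differ. The columns of $A$ indexed by $X$ do not span GF$[2]^s$, since otherwise we could change $q$ within $X$ to obtain a positive assignment. Hence $yA$ vanishes on $X$ for some $y\ne0$. By Property 1, there are at most $2^{s+3n/4}$ such sets $X$, so each guard sees at most this many assignments. Since $f$ has at least $2^{n-1}$ negative assignments,
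$$Mdim(f)\ge2^{n/4-s-1}\ge2^{n/7}$$
for large $n$. The bound on certificate size follows from Property 2 and Lemma 9. ∎

A certificate that $Mdim(f)>k$, for $k\ge2$, also certifies that $Mdim(f)>2$. Theorem 3 thus raises the $n^{\Omega(\log n)}$ certificate bounds of [7] to $2^{\Omega(n)}$ for every fixed $k\ge2$.
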